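# Neural Fitting: Stability Without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-Hebbian learning in one nonlinear unit can fit a hyperplane to data containing outliers. For independent inputs, Oja and Wang gave moment conditions under which a point on a coordinate axis is asymptotically stable for the averaged learning rule. Their theorem is proved here by one scalar calculation, which shows that the distance to this point decreases exponentially. No matrices, eigenvalues, or stability theorems are used. The proof covers every case in which the original argument is valid. It also covers every differentiable nondecreasing nonlinearity, even when the averaged equation has no linearization. An explicit example shows that the interchange of differentiation and expectation, left implicit in the original argument, cannot simply be omitted for arbitrary nonlinearities.

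## 1 Introduction

Minor Component Analysis (MCA) seeks the direction in which a random vector varies least. This direction is normal to the Total Least Squares hyperplane. It can be learned on-line by an anti-Hebbian version (Xu et al, 1992) of the one-unit rule of (Oja, 1982), and a saturating nonlinearity at the output reduces the influence of outliers.

Two such nonlinear rules were analyzed in (Oja and Wang, 1996a). Theorem 1 of that paper is quoted from (Oja and Wang, 1996b). Theorem 2, the result proved there, concerns the bigradient rule of Wang and Karhunen (1996). Its proof linearizes the vector field, diagonalizes a weighted covariance matrix in a separate lemma, deduces the spectrum of the Jacobian, and appeals to the principle of linearized stability. Related results in Independent Component Analysis also rest on Jacobians or on second-order expansions of a cost function; see (Hyvärinen and Oja, 1998; Wei, 2014).

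The purpose of this note is to replace those four steps by a scalar estimate. We take the inner product of the equation with the weight error *before* expanding anything. The hypotheses of the theorem then appear directly as the coefficients of a sum of squares. Moreover, the remainder needs a bound from one side only, which Fatou's lemma supplies for monotone nonlinearities.

Both ingredients are borrowed. The squared distance is the most basic Lyapunov function; see (Khalil, 2002), and (Bottou, 1998) for its use in on-line learning. The cancellation of mixed moments by independence is the observation behind Lemma A1 of (Oja and Wang, 1996a), and it is rederived below in one sentence.

Section 2 gives the learning rules and Section 3 the theorems. Section 4 illustrates the role of the regularity assumptions. The proof of the main theorem is Section 6.1 of the Appendix, and it depends neither on the examples nor on any cited result.

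## 2 Nonlinear MCA and the averaged equations

Let $\mathbf{x}\in\mathbb{R}^n$ be the random input and $g$ the nonlinearity. With weights $\mathbf{w}_k$, output $y_k=\mathbf{w}_k^T\mathbf{x}_k$, and learning rate $\gamma_k$, the Robust MCA rule and the bigradient rule are

$$\mathbf{w}_{k+1}=\mathbf{w}_k-\gamma_k[g(y_k)\mathbf{x}_k-(g(y_k)y_k+1-\|\mathbf{w}_k\|^2)\mathbf{w}_k], \tag{1}$$

$$\mathbf{w}_{k+1}=\mathbf{w}_k-\gamma_k[g(y_k)\mathbf{x}_k-\beta(1-\|\mathbf{w}_k\|^2)\mathbf{w}_k], \tag{2}$$

where $\beta$ is a real parameter. Writing $\mathbf{G}(\mathbf{z})=E\{g(\mathbf{z}^T\mathbf{x})\mathbf{x}\}$, their averaged equations are

$$\dot{\mathbf{z}}=-\mathbf{G}(\mathbf{z})+(\mathbf{z}^T\mathbf{G}(\mathbf{z})+1-\|\mathbf{z}\|^2)\mathbf{z}, \tag{3}$$

$$\dot{\mathbf{z}}=-\mathbf{G}(\mathbf{z})+\beta(1-\|\mathbf{z}\|^2)\mathbf{z}. \tag{4}$$

We study them near $\mathbf{z}_0=\alpha\mathbf{e}_i$, where $\mathbf{e}_i$ is the $i$-th coordinate vector. It is understood that $\mathbf{G}$ is finite near $\mathbf{z}_0$ and that the expectations written in the theorems are finite. Throughout, put

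$$\mathbf{d}=\mathbf{z}-\mathbf{z}_0,\qquad y=\alpha x_i,\qquad u=\mathbf{d}^T\mathbf{x},\qquad r=g(y+u)-g(y)-g'(y)u. \tag{5}$$

Differentiability of $g$ makes $r$ small for each fixed input, but says nothing about its average. Either one of the following conditions is enough for the main theorem.

**(A)** $E\{r\mathbf{x}\}=o(\|\mathbf{d}\|)$ as $\mathbf{d}\to0$. In other words, $\mathbf{G}$ may be differentiated under the expectation at $\mathbf{z}_0$.

**(B)** There is a random variable $W\ge0$ with $E\{W\|\mathbf{x}\|^2\}<\infty$ such that $g'(\mathbf{z}^T\mathbf{x})\ge -W$ for all $\mathbf{z}$ in some ball around $\mathbf{z}_0$.

Oja and Wang (1996a) take (A) for granted in their eq. (26), with the stronger remainder $O(\|\mathbf{d}\|^2)$. Thus (A) includes the whole scope of their proof. Condition (B) is an alternative that can be checked at a glance. It holds with $W=0$ for every nondecreasing $g$, including the linear function and the sigmoid. It also holds when $g'$ is continuous and the inputs are bounded.

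## 3 Asymptotic stability of the learning rules

The numbering follows (Oja and Wang, 1996a). We begin with the companion result for rule (1).

**Theorem 1.** Let $x_1,\dots,x_n$ be independent with zero means, let $g$ be differentiable everywhere, and let (A) hold at $\mathbf{e}_i$. Suppose that $m=E\{g(x_i)x_i\}$ satisfies

$$m<1,\qquad m<E\{g'(x_i)\}E\{x_j^2\}\quad\text{for all } j\ne i. \tag{6}$$

Then $\mathbf{e}_i$ is an asymptotically stable stationary point of (3).

In the original, the second inequality is divided by $E\{g'(x_i)\}$, which must be understood to be positive. Indeed, for $g(s)=-s$ the divided form reads $E\{x_i^2\}<E\{x_j^2\}$, and then (3) makes $z_j/z_i$ grow exponentially.

The main theorem concerns rule (2).

**Theorem 2.** Let $x_1,\dots,x_n$ be independent with zero means, let $g$ be differentiable everywhere, and let (A) or (B) hold at $\mathbf{z}_0=\alpha\mathbf{e}_i$. Suppose that

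$$E\{g(\alpha x_i)x_i\}=\beta(1-\alpha^2)\alpha, \tag{7}$$

$$c_i:=E\{g'(\alpha x_i)x_i^2\}+3\alpha^2\beta-\beta>0, \tag{8}$$

and, for all $j\neq i$,

$$c_j:=E\{g'(\alpha x_i)\}E\{x_j^2\}-\beta(1-\alpha^2)>0. \tag{9}$$

Then $\mathbf{z}_0$ is an asymptotically stable stationary point of (4). More precisely, for $0<c<\min(c_1,\dots,c_n)$ there is a $\delta>0$ such that every solution with $\|\mathbf{z}(0)-\mathbf{z}_0\|<\delta$ satisfies

$$\|\mathbf{z}(t)-\mathbf{z}_0\|\le e^{-ct}\|\mathbf{z}(0)-\mathbf{z}_0\|,\qquad t\ge0. \tag{10}$$

Conditions (7)–(9) are exactly conditions (17)–(19) of Oja and Wang. In particular, for nondecreasing $g$ their theorem holds as printed, with no interchange assumption. Both theorems are proved in the Appendix.

## 4 An example: integer-valued inputs

Let $x_1$ take each of the values $\pm k$, $k=1,2,\dots$, with probability $45/(\pi k)^4$, so that $E\{x_1^2\}=15/\pi^2$. Let the other inputs be independent and equal to $\pm2$ with equal probabilities. Choose $i=1$, $\alpha=1/2$, and $\beta=20/\pi^2$. For any odd differentiable $g$ with

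$$g(k/2)=k/2,\qquad g'(k/2)=1,\qquad k=1,2,\dots, \tag{11}$$

conditions (7)–(9) hold, with $c_1=10/\pi^2$ and $c_j=4-15/\pi^2$. On the first axis,

$$\mathbf{G}(s\mathbf{e}_1)=\frac{90}{\pi^4}\sum_{k\ge1}\frac{g(sk)}{k^3}\,\mathbf{e}_1. \tag{12}$$

Two choices of $g$ are considered.

### 4.1 Some regularity is necessary

The smooth function $g(s)=s\cos^2(2\pi s)$ satisfies (11), and it makes $\mathbf{G}$ finite and continuous everywhere. Put $\mathbf{z}=(\frac12+h)\mathbf{e}_1$ with $0\le h\le\frac12$. By the Fourier series $\sum_{k\ge1}k^{-2}\sin^2k\theta=\theta(\pi-\theta)/2$, valid for $0\le\theta\le\pi$, eq. (12) gives

$$\mathbf{G}(\mathbf{z})=\pi^{-2}[15-90h(1-2h)]\,\mathbf{z}.$$

Equation (4) therefore reduces to

$$\dot h=\frac{10}{\pi^2}\Big(\frac12+h\Big)h\,(7-20h).$$

However small $h(0)>0$ is, $h(t)$ tends to $7/20$. So $\mathbf{z}_0$ is unstable although (7)–(9) hold. If the words "(A) or (B)" were dropped from Theorem 2 with nothing in their place, the statement would be false.

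### 4.2 A linearization is not necessary

Now let $g$ be a smooth, odd, increasing function satisfying (11) and $g(k/2+4^{-k})=k/2+1/4$ for all $k\ge1$. Since $|g(s)-s|\le1/2$, the function $\mathbf{G}$ is finite. Condition (B) holds, so $\mathbf{z}_0$ is exponentially stable by Theorem 2.

When $s$ moves from $\frac12$ to $\frac12+4^{-k}/k$, no term of the sum in (12) decreases, and the $k$-th term increases by $1/(4k^3)$. The difference quotients of $\mathbf{G}$ at $\mathbf{z}_0$ are therefore unbounded. Thus the proof below applies in a case where the Jacobian does not exist.

## 5 Conclusion

The stability conditions of Oja and Wang say that the squared weight error decreases, to leading order, by a sum of squares with positive coefficients. Computing this sum is the whole proof. It also gives a convergence rate and shows that all small balls around the limit are forward invariant. Like the original theorems, these are local results on the averaged equations with a differentiable nonlinearity.

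## 6 Appendix

### 6.1 Proof of Theorem 2

Use the notation (5), and put $\lambda=\beta(1-\alpha^2)$. We have $E\{g(y)x_j\}=0$ for $j\ne i$ and $E\{g'(y)x_jx_k\}=0$ for $j\ne k$, because each product contains a zero-mean factor independent of the others. With (7), the first identity gives $\mathbf{G}(\mathbf{z}_0)=\lambda\mathbf{z}_0$, so $\mathbf{z}_0$ is stationary.

The inner product of (4) with $\mathbf{d}$ is

$$\frac12\frac{d}{dt}\|\mathbf{d}\|^2=(\lambda-2\alpha\beta d_i-\beta\|\mathbf{d}\|^2)(\alpha d_i+\|\mathbf{d}\|^2)-E\{g(y+u)u\}. \tag{13}$$

The product on the right is $\alpha\lambda d_i+\lambda\|\mathbf{d}\|^2-2\alpha^2\beta d_i^2+O(\|\mathbf{d}\|^3)$. By the two identities above, the expectation is

$$E\{g(y)u+g'(y)u^2+ru\}=\alpha\lambda d_i+\sum_jE\{g'(y)x_j^2\}\,d_j^2+E\{ru\}.$$

Subtracting, we find

$$\frac12\frac{d}{dt}\|\mathbf{d}\|^2=-\sum_jc_jd_j^2-E\{ru\}+O(\|\mathbf{d}\|^3). \tag{14}$$

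Next, $\liminf_{\mathbf{d}\to0}E\{ru\}/\|\mathbf{d}\|^2\ge0$. Under (A) this is immediate from $E\{ru\}=\mathbf{d}^TE\{r\mathbf{x}\}$. Under (B) it is Fatou's lemma: $ru/\|\mathbf{d}\|^2$ tends to zero for each $\mathbf{x}$, and by the mean value theorem it is bounded below by the integrable variable $-(W+|g'(y)|)\|\mathbf{x}\|^2$.

Hence the right side of (14) is at most $-c\|\mathbf{d}\|^2$ on some ball $\|\mathbf{d}\|\le\delta$. There $e^{2ct}\|\mathbf{d}(t)\|^2$ is nonincreasing, so a solution starting inside the ball stays inside and satisfies (10). ∎

### 6.2 Proof of Theorem 1

Take $\alpha=1$ and write $h_j=E\{g'(x_i)x_j^2\}$. The same two identities give $\mathbf{G}(\mathbf{e}_i)=m\mathbf{e}_i$, so $\mathbf{e}_i$ is stationary. With (A), they give $G_j(\mathbf{z})=m\delta_{ij}+h_jd_j+o(\|\mathbf{d}\|)$. The inner product of (3) with $\mathbf{d}$ is then

$$\begin{aligned}\frac12\frac{d}{dt}\|\mathbf{d}\|^2&=\big(m+(h_i+m-2)d_i\big)(d_i+\|\mathbf{d}\|^2)-md_i-\sum_jh_jd_j^2+o(\|\mathbf{d}\|^2)\\&=-2(1-m)d_i^2-\sum_{j\ne i}(h_j-m)d_j^2+o(\|\mathbf{d}\|^2).\end{aligned}$$

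By (6), every square has a negative coefficient, and the last paragraph of Section 6.1 applies with a suitable $c>0$. ∎

### 6.3 A remark on existence of solutions

The estimates above hold for every solution on its whole forward interval of existence, so uniqueness is not needed. Existence is presupposed in the original paper. When $\mathbf{G}$ is continuous near $\mathbf{z}_0$, Peano's theorem provides solutions, and they extend to all $t\ge0$ because they stay in a compact ball.

Under (B), this continuity is automatic. The function $g(s)+Ws$ is nondecreasing on the relevant range of $s=\mathbf{z}^T\mathbf{x}$. So on a small cube centered at $\mathbf{z}_0$, with vertices $\mathbf{v}$, we have $|g(\mathbf{z}^T\mathbf{x})|\le\max_{\mathbf{v}}|g(\mathbf{v}^T\mathbf{x})|+CW\|\mathbf{x}\|$ for a constant $C$. This bound times $\|\mathbf{x}\|$ is integrable, and dominated convergence applies.
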